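# A short proof of the optimal rate of convergence of the kernel regression estimate with unbounded data

Claude

*Autonomous unpublished manuscript*

**Summary**

The expected $L_2$ error of a kernel regression estimate is studied when the design is only assumed to have a finite moment. Kohler, Krzyżak and Walk proved that for bounded regression functions of smoothness $p\le 1$, a moment of order $\beta>2p$ suffices for the rate $n^{-2p/(2p+d)}$. We give a short, self-contained proof of their theorem, with the same estimate, the same assumptions and an explicit constant. One increasing function, applied to each coordinate, compresses $\mathbb R^d$ into a bounded cube, after which it remains to count the cells of a uniform grid. We also give a short proof of their lower bound for $\beta<2p$, in a stronger form.

*Key words and phrases:* Companding, exchangeability, kernel estimate, moment condition, rate of convergence.

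## 1 Introduction

Consider a random pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbf E Y^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. An estimate $m_n$ of $m$ is computed from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Its expected $L_2$ error is

$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx)=\mathbf E|m_n(X_0)-m(X_0)|^2, \tag{1}$$

where $X_0$ has law $\mu$ and is independent of the sample. By Stone (1977), suitable estimates make (1) tend to zero for every distribution. A rate of convergence requires further assumptions, such as the following one.

**Definition 1** *Let $C>0$ and $p=k+\gamma$, where $k\ge0$ is an integer and $0<\gamma\le1$. A function on $\mathbb R^d$ is $(p,C)$–smooth if each of its partial derivatives $f$ of order $k$ exists and obeys $|f(x)-f(z)|\le C\|x-z\|^\gamma$ for all $x,z$.*

For $p\le1$ this says $|m(x)-m(z)|\le C\|x-z\|^p$.

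Stone (1982) identified $n^{-2p/(2p+d)}$ as the optimal rate for $(p,C)$–smooth regression functions on a cube. For $p\le 1$ and bounded conditional variance, kernel estimates attain it for every bounded design; see Spiegelman and Sacks (1980) and Theorem 5.2 in Györfi et al. (2002). In answer to a question of Stone, Kohler, Krzyżak and Walk (2009), cited below as KKW, showed that for bounded $m$ it is enough to have $\mathbf E\|X\|^\beta<\infty$ for some $\beta>2p$, provided the bandwidth grows with $\|x\|$. They also showed that $\beta<2p$ is not enough. Partitioning and nearest neighbor estimates are treated in Kohler, Krzyżak and Walk (2006).

Later work on unbounded designs includes Zhao and Lai (2021), Zamolodtchikov (2026) and Nguyen et al. (2026). These papers study other estimates under local regularity conditions on the design, so they do not contain the theorem of KKW. The original proof is the only earlier one that we know of.

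That proof begins with a bias–variance decomposition. A computation of an inverse binomial moment then leads to an integral of the reciprocal $\mu$-measure of the kernel window. To bound it, space is cut into spherical shells, a maximal packing is chosen in each shell, its size is estimated by volumes, and the results are summed. Further sums over shells and a tail estimate handle the bias and the region of infinite bandwidth.

We keep the bias–variance decomposition and replace the rest by three observations.

1. A single formula defines a partition of all of $\mathbb R^d$ into few cells, such that the window at $x$ contains the cell of $x$.
2. A single pointwise bound on the bias holds for finite and infinite bandwidth alike, and the moment condition integrates it directly.
3. If each of $X_0,\dots,X_n$ is given the reciprocal of the number of these points in its cell, then these numbers add up to the number of occupied cells.

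No shells, packings, binomial probabilities or tail estimates are needed, and the measure of a ball never appears.

The tools have a history. Quantizing uniformly after a monotone compression is the companding of Bennett (1948). Quantization under a moment condition goes back to Pierce (1970); for the coordinatewise passage to $\mathbb R^d$ see Graf and Luschgy (2000) and Lemma 2.3 in Pagès and Sagna (2018). In regression, cells that grow away from the origin occur in Kohler, Krzyżak and Walk (2006). Comparing a window with a small fixed set inside it is standard (Györfi et al. (2002), Chapter 5), and exchanging $X_0$ with a sample point is a device of Stone (1977). Our lower bound uses random signs at unobserved atoms, as in Devroye (1982). What we contribute is the way these tools combine to shorten the proofs. No result of the cited papers is assumed.

We write $\|x\|$ for the Euclidean norm of $x=(x^{(1)},\dots,x^{(d)})$, $1_D$ for the indicator of $D$, and $\lfloor\cdot\rfloor$, $\lceil\cdot\rceil$ for rounding down and up. The open ball with center $x$ and radius $r$ is $S_{x,r}$. By convention $S_{x,\infty}=\mathbb R^d$, $x/\infty=0$ and $0/0=0$.

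Section 2 contains the two theorems. The upper bound is proved in Section 3 and the lower bound in Section 4.

## 2 Main results

Let $\mathcal D(p,C,\beta,L,M,\sigma_0)$ consist of the distributions of $(X,Y)$ with the following properties:

(A1) $|m(x)|\le L$ for all $x$.

(A2) $m$ is $(p,C)$–smooth.

(A3) $\mathrm{Var}\{Y|X=x\}\le\sigma_0^2$ for all $x$.

(A4) $\mathbf E\|X\|^\beta\le M$.

Take constants $0<c_1\le c_2<\infty$ and a measurable kernel $K$ with

$$c_1 1_{S_{0,1}}\le K\le c_2 1_{S_{0,1}}. \tag{2}$$

The estimate of KKW is

$$m_n(x)=\sum_{i=1}^n W_i(x)Y_i,\qquad W_i(x)=\frac{K\big((x-X_i)/h_n(x)\big)}{\sum_{l=1}^nK\big((x-X_l)/h_n(x)\big)}, \tag{3}$$

with bandwidth

$$h_n(x)=\begin{cases}h_n\cdot(1+\|x\|)^{\beta/(2p)}&\text{if }\|x\|\le\lfloor T_n\rfloor,\\ \infty&\text{otherwise,}\end{cases} \tag{4}$$

where $h_n=C^{-2/(2p+d)}n^{-1/(2p+d)}$ and $T_n=n^{2p/((2p+d)\beta)}$.

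**Theorem 1** (KKW, Theorem 1) *Let $0<p\le1$, $\beta>2p$, $C,L\ge1$ and $M,\sigma_0\ge0$. For every distribution in $\mathcal D(p,C,\beta,L,M,\sigma_0)$ and every $n\ge1$, the estimate given by (2)–(4) satisfies*

$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx)\le c_3\cdot C^{2d/(2p+d)}\,n^{-2p/(2p+d)}.$$

*With $a=\beta/(2p)$ and $b=2\cdot4^a\sqrt d/(a-1)$, one can take*

$$c_3=\Big(L^2+\frac{2c_2}{c_1}\sigma_0^2\Big)(1+b)^d+2^{\beta+2}L^2(1+M).$$

The second theorem shows that the threshold $2p$ cannot be lowered, whichever estimate is used.

**Theorem 2** *Let $p,C,\beta,M>0$. There is a constant $c_4>0$ such that, for every $n\ge1$,*

$$\inf_{\hat m_n}\ \sup_{(X,Y)\in\mathcal D(p,C,\beta,C,M,1)}\mathbf E\int|\hat m_n(x)-m(x)|^2\mu(dx)\ge c_4\, n^{-\beta/(\beta+d)},$$

*where $\hat m_n$ ranges over all estimates. In particular, if $\beta<2p$, the left-hand side multiplied by $n^{2p/(2p+d)}$ tends to infinity.*

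**Remark.** For large $M$, the last assertion is Theorem 2 of KKW. Their proof gives logarithmic divergence, and ours gives a power of $n$. On the other hand, their construction uses one fixed design density, while our design is discrete and depends on $n$, as the supremum allows.

## 3 Proof of Theorem 1

Denote the claimed rate by

$$\varepsilon_n=C^{2d/(2p+d)}n^{-2p/(2p+d)}=C^2h_n^{2p}=\frac1{nh_n^d}.$$

Since $C\ge1$, we have $h_n\le h_nT_n^a\le1$ and $\varepsilon_nT_n^\beta\ge1$. In the first case of (4) we have $1+\|x\|\le2T_n$, and in the second $1+\|x\|>T_n$. Hence

$$h_n(x)\le2^a\ \text{ if } h_n(x)<\infty,\qquad\quad \varepsilon_n(1+\|x\|)^\beta\ge1\ \text{ if } h_n(x)=\infty. \tag{5}$$

**Step 1: a finite partition.** Define

$$F(t)=4^a\sqrt d\int_{-\infty}^t\frac{ds}{(1+|s|)^a},\qquad q(x)=\Big(\Big\lfloor \frac{F(x^{(1)})}{h_n}\Big\rfloor,\dots,\Big\lfloor \frac{F(x^{(d)})}{h_n}\Big\rfloor\Big).$$

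The assumption $\beta>2p$ means $a>1$, so $0<F<b$. Thus $q$ takes at most $(1+b/h_n)^d\le(1+b)^dh_n^{-d}$ values. We call its level sets cells, and claim that

$$q(z)=q(x)\quad\Longrightarrow\quad z\in S_{x,h_n(x)}. \tag{6}$$

Suppose that $\|z-x\|\ge h_n(x)$. Then $h_n(x)$ is finite, so $r=h_n(x)/(2^a\sqrt d)$ is at most $1$ by (5), and $|z^{(j)}-x^{(j)}|\ge r$ for some $j$. On the interval of length $r$ leading from $x^{(j)}$ towards $z^{(j)}$ we have $1+|s|\le2(1+\|x\|)$. Therefore

$$|F(z^{(j)})-F(x^{(j)})|\ge\frac{4^a\sqrt d\cdot r}{2^a(1+\|x\|)^a}=h_n,$$

and so $q(z)\ne q(x)$. This proves (6).

**Step 2: the error given the design.** For all $x\in\mathbb R^d$ and $z\in S_{x,h_n(x)}$,

$$|m(z)-m(x)|^2\le4L^2\varepsilon_n(1+\|x\|)^\beta. \tag{7}$$

Indeed, if $h_n(x)<\infty$, then (A2) bounds the left side by $C^2h_n(x)^{2p}=\varepsilon_n(1+\|x\|)^\beta$. If $h_n(x)=\infty$, then (A1) bounds it by $4L^2$, and (5) applies.

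Let $X_0$ be as in (1). For $0\le i\le n$, let $N_i\ge 1$ be the number of $l\in\{0,\dots,n\}$ with $q(X_l)=q(X_i)$. Let $B$ be the number of $l\in\{1,\dots,n\}$ with $X_l$ in the window $S_{X_0,h_n(X_0)}$. By (6), $N_0\le B+1$.

Given $X_0,\dots,X_n$, the variables $Y_i-m(X_i)$ are independent and centered. Writing $W_i=W_i(X_0)$, we obtain from (A3)

$$\mathbf E\big\{|m_n(X_0)-m(X_0)|^2\,\big|\,X_0,\dots,X_n\big\}\le\sigma_0^2\sum_{i=1}^nW_i^2+\Big(\sum_{i=1}^nW_i\,m(X_i)-m(X_0)\Big)^2. \tag{8}$$

If $B=0$, all weights vanish and $N_0=1$, so the right side is at most $L^2/N_0$. If $B\ge1$, the weights are nonnegative, sum to one, and vanish outside the window. Then (7) bounds the last term of (8), and (2) gives

$$\sum_{i=1}^nW_i^2\le\max_iW_i\le\frac{c_2}{c_1B}\le\frac{2c_2}{c_1N_0}.$$

In both cases the right side of (8) is at most

$$\Big(L^2+\frac{2c_2}{c_1}\sigma_0^2\Big)\frac1{N_0}+4L^2\varepsilon_n(1+\|X_0\|)^\beta. \tag{9}$$

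**Step 3: averaging.** Each occupied cell contributes exactly $1$ to $\sum_{i=0}^n1/N_i$. Since $X_0,\dots,X_n$ are i.i.d., all $N_i$ have the same law. Consequently

$$\mathbf E\frac1{N_0}=\frac1{n+1}\,\mathbf E\sum_{i=0}^n\frac1{N_i}\le\frac{(1+b)^d}{(n+1)h_n^d}\le(1+b)^d\varepsilon_n .$$

By (A4), $\mathbf E(1+\|X_0\|)^\beta\le2^\beta(1+M)$. So the expectation of (9) is at most $c_3\varepsilon_n$, and the theorem follows from (1). $\square$

## 4 Proof of Theorem 2

Put $J=\lceil n^{1/(\beta+d)}\rceil$, $G=\{1,\dots,J\}^d$ and $\theta=\min\{1/2,\,Md^{-\beta/2}\}$. Let $\mu$ give mass $\theta J^{-\beta-d}$ to each point of $G$ and the remaining mass to the origin. Then

$$\mu(G)=\theta J^{-\beta},\qquad \mathbf E\|X\|^\beta\le\theta J^{-\beta}(\sqrt d\,J)^\beta\le M.$$

Fix an infinitely differentiable function $g$ with support in $S_{0,1/2}$ and $g(0)>0$. Scale it so that its partial derivatives of orders $0,\dots,k+1$ are bounded in absolute value by $C/(2\sqrt d)$, where $p=k+\gamma$ as in Definition 1. For $s\in\{-1,1\}^G$ let

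$$m^{(s)}(x)=\sum_{z\in G}s_z\,g(x-z),\qquad Y=m^{(s)}(X).$$

The summands have disjoint supports, so $m^{(s)}$ obeys the same bounds as $g$. Each of its partial derivatives $f$ of order $k$ therefore satisfies

$$|f(x)-f(x')|\le C\min\{1,\|x-x'\|\}\le C\|x-x'\|^\gamma .$$

Hence all these distributions belong to $\mathcal D(p,C,\beta,C,M,1)$.

Now draw $s$ uniformly from $\{-1,1\}^G$, independently of $X_1,\dots,X_n$, and let $\hat m_n$ be any estimate. A given $z\in G$ is missing from $X_1,\dots,X_n$ with probability at least $1-n\theta J^{-\beta-d}\ge1/2$. On this event the data do not involve $s_z$. Given the data, $m^{(s)}(z)$ is then equally likely to be $g(0)$ or $-g(0)$, so the conditional mean squared error at $z$ is at least $g(0)^2$. Summing over $z\in G$ and using $J\le2n^{1/(\beta+d)}$, we get

$$\mathbf E\int|\hat m_n(x)-m^{(s)}(x)|^2\mu(dx)\ge\frac{g(0)^2}2\,\mu(G)\ge\frac{\theta\, g(0)^2}{2^{\beta+1}}\;n^{-\beta/(\beta+d)}.$$

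The left side is an average over $s$, so the bound holds for at least one fixed $s$. Finally, $\beta<2p$ implies $\beta/(\beta+d)<2p/(2p+d)$, which gives the last assertion. $\square$
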